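# Discrete Deep Feature Extraction: The Price of Translation Covariance off the Pooling Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of discrete convolutional feature extractors in Wiatowski et al., 2016, admits arbitrary Lipschitz-continuous pooling operators, but yields translation covariance only for multiples of the pooling factor. Adaptive sub-sampling has since achieved covariance, up to a realignment of the output, for all translations, but it is discontinuous. We determine how much of this improvement is available to Lipschitz operators. Exact covariance is essentially impossible: apart from its mean, a 1-Lipschitz feature map then retains at most half of one sample's energy from white noise, and an amount independent of the resolution from any sampled cartoon function. For approximate covariance we find the optimal tradeoff. If a feature map of length $M$ retains energy $E\ge2$ from white noise, its least possible mean-square covariance error is of order $\min\{E^3/M^2,\,E^{9/2}/M^3\}$. Adaptivity therefore improves on the order of ideal low-pass pooling precisely when $E\ll M^{2/3}$. Slightly above this threshold, ideal low-pass pooling is asymptotically optimal among all Lipschitz operators, including the constant.

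## 1. Introduction

The feature maps of a deep convolutional neural network (DCNN) should be robust to additive noise, be smaller than the input, and move with the input when it is translated. Wiatowski et al. (2016) proved robustness for discrete networks with general filters, Lipschitz non-linearities, and Lipschitz pooling operators. They obtained translation covariance only on the *rough grid* of multiples of the overall pooling factor. They also pointed to a tradeoff between translation sensitivity and energy preservation. This tradeoff was inferred from two upper bounds sharing a constant, which leaves open whether a better pooling operator escapes it.

Two remedies for the lack of covariance off the rough grid (Simoncelli et al., 1992; Azulay & Weiss, 2019) are in use. The first is to low-pass filter before sub-sampling (Zhang, 2019), in the extreme case with an ideal filter (Rippel et al., 2015). The second is to choose the sampling grid as a function of the input (Chaman & Dokmanić, 2021a; Xu et al., 2021; Rojas-Gomez et al., 2022). Barring ties in the selection rule, every translation of the input then produces an exact translation of the output, but the operator is discontinuous.

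Existing analyses treat particular operators. Chaman & Dokmanić (2021b) observed that linear anti-aliasing does not give exact covariance, and Leterme et al. (2022) bounded the translation sensitivity of pooled Gabor-like responses from above. The effect of sub-sampling on frame bounds and on separation capacity is studied in (Haider et al., 2025; Häberle & Bölcskei, 2026). Closest to our work is the connectedness obstruction of Dym et al. (2024), by which a finite group acting freely on a connected space has no continuous canonicalization. This explains why grid selection is discontinuous. It does not cover operators other than selections, and it gives no quantitative bounds. We know of no earlier lower bound valid for all Lipschitz pooling operators.

**Contributions.** We establish such lower bounds, together with matching constructions. They use only Lipschitz continuity and covariance on the rough grid, and hence hold at every depth and for all filters and non-linearities.

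- Exact covariance forces the feature maps of every cartoon function to be nearly constant. A similar collapse occurs if translations may permute the feature maps, unless the layer does not reduce the dimension at all (Theorem 1).
- With pooling factor $S$, the largest white-noise energy compatible with exact covariance is of order $1/\log S$. For $S=2$ it tends to $1/2$ (Theorem 2).
- We determine the optimal tradeoff between energy and covariance error up to absolute constants, and with the exact constant at high energies (Theorem 3). In the high-energy regime, band-pass filters followed by the modulus and sub-sampling are order-optimal for entire layers (Corollary 1).
- For cartoon functions, we determine how many translates must suffer a large covariance error (Theorem 4).

We work in 1-D. Appendix G extends the collapse and the tradeoff to higher dimensions.

**Notation.** $H_N$ is the space of $N$-periodic complex sequences, with the Euclidean norm $\|\cdot\|$ over $I_N:=\{0,\dots,N-1\}$. We set $(T_mf)[n]:=f[n-m]$ and use the unitary DFT $\hat f[k]:=N^{-1/2}\sum_{n\in I_N}f[n]e^{-2\pi ikn/N}$. Throughout, $N=SM$, where $S,M\ge2$ are powers of two (see Remark 1), and $\zeta:=e^{-2\pi i/M}$. The representative of $k$ modulo $M$ in $(-M/2,M/2]$ is $\langle k\rangle$, and the *order* of the frequency $k$ is $M/\gcd(k,M)$. We write $y^\circ$ for $y$ minus its mean, and $\Pi_t$ for the projection onto the centered ball of radius $t$. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

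## 2. The basic building block

### 2.1. Pooling operators and their covariance error

**Definition 1.** A map $P:H_N\to H_M$ is *admissible* if
$$\|Pf-Ph\|\le\|f-h\|\quad\text{and}\quad PT_Sf=T_1Pf,\qquad\forall f,h\in H_N.$$

A translation off the rough grid has no prescribed counterpart in $H_M$. We therefore allow the output to be realigned in the most favorable way for each input.

**Definition 2.** The *covariance error* of $P$ at $f$ is
$$e_m(f):=\min_{j\in\mathbb Z}\|PT_mf-T_jPf\|.$$
We call $P$ *consistent* if $e_1\equiv0$, or equivalently, if $e_m\equiv0$ for all $m$.

Thus $e_m(f)$ is the largest change that translating $f$ by $m$ can cause in a 1-Lipschitz, translation-invariant function of $Pf$. Lower bounds on $e_m(f)$ also apply to the translation sensitivity $\|PT_mf-Pf\|$.

### 2.2. Example pooling operators

- *Sub-sampling* and *maximization* over blocks of length $S$ are admissible. So is *normalized averaging*, $(P^{\rm av}f)[n]:=S^{-1/2}\sum_{r\in I_S}f[Sn+r]$.
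- *Ideal low-pass pooling* $P^{\rm lp}_E$, for $1\le E\le M-1$, keeps the DFT coefficients at frequency $0$ and at the first $E$ of the frequencies $1,-1,2,-2,\dots,M/2$, and applies the inverse DFT of length $M$. It is admissible.
- *Adaptive polyphase sampling* returns the component $f[S\,\cdot+r]$, $r\in I_S$, of largest norm. It is consistent away from ties, but not continuous.

## 3. The network architecture

**Definition 3.** An *$L$-Lipschitz layer* is a tuple $\Phi=(P_1,\dots,P_Q)$ of maps $P_q:H_N\to H_M$ with $P_qT_S=T_1P_q$ and
$$|||\Phi(f)-\Phi(h)|||\le L\|f-h\|,\qquad\text{where } |||(y_q)_q|||^2:=\sum_q\|y_q\|^2 .$$

Consider a DCNN with sub-sampling, average pooling, or max-pooling by factors $S_1,\dots,S_d$. By (Wiatowski et al., 2016, Theorem 2 i) and iv)), its features $\Phi^d_\Omega$ at depth $d$ form such a layer, with $S=S_1\cdots S_d$ and one map $P_q$ per path. Definition 3 also covers every other admissible pooling operator, as well as circular convolutional networks that mix channels.

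## 4. Sampled cartoon functions and white noise

As in (Wiatowski et al., 2016), $\mathcal C^{N,K}_{\rm CART}$ consists of the signals $f[n]=(c_1+\mathbb 1_{[a,b]}c_2)(n/N)$, $n\in I_N$. Here $c_1,c_2$ are $K$-Lipschitz, $\|c_2\|_\infty\le K$, and the endpoints of $[a,b]\subseteq[0,1]$ are not sampling points. The *step signal* $f_{\rm step}$, equal to $1$ on $\{1,\dots,N/2\}$ and $0$ on the rest of $I_N$, lies in $\mathcal C^{N,1}_{\rm CART}$. We show in Appendix A that
$$\|f-T_mf\|\le3K|m|^{1/2},\qquad f\in\mathcal C^{N,K}_{\rm CART},\ m\in\mathbb Z.\tag{1}$$

Our second model is white noise $W\in H_N$, whose $N$ entries are independent circularly symmetric complex Gaussians of variance $1$.

**Definition 4.** The *retained energy* and the *mean-square covariance error* of $P$ are
$$\mathcal E(P):=\mathbb E\|(PW)^\circ\|^2,\qquad\mathcal D(P):=\max_m\mathbb E\,e_m(W)^2 .$$
For a layer, we sum both expectations over $q$, realigning each feature map separately. We further set
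$$\mathcal D^*(E):=\inf\{\mathcal D(P): P\text{ admissible},\ \mathcal E(P)\ge E\}.$$

The mean has to be removed, since the map sending $f$ to the constant $M^{-1/2}\|f\|$ is admissible, consistent, and norm-preserving. Every admissible $P$ has $\mathcal E(P)\le M-1$ (Lemma A.2), with equality for sub-sampling.

## 5. Analytical results

### 5.1. Exact covariance

**Theorem 1.** *Let $\Phi=(P_1,\dots,P_Q)$ be an $L$-Lipschitz layer.*

*i) If every $P_q$ is consistent, then*
$$|||\Phi(f)^\circ|||\le\tfrac L2\|f-T_1f\|,\qquad\forall f\in H_N.\tag{2}$$
*In particular, $|||\Phi(f)^\circ|||\le\frac32LK$ on $\mathcal C^{N,K}_{\rm CART}$. Some consistent admissible operator attains equality in (2) at $f_{\rm step}$.*

*ii) Suppose only that, for every $h$, $\Phi(T_1h)$ arises from $\Phi(h)$ by permuting the feature maps and translating each of them. If $Q<S$, then*
$$|||\Phi(f)^\bullet|||\le QL\|f-T_1f\|,\qquad\forall f\in H_N,$$
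*where $\bullet$ deletes from each feature map the frequencies of order at most $Q$, of which there are at most $Q$.*

*Proof.* See Appendix B. ∎

A cartoon function can have $\|f^\circ\|^2\asymp K^2N$. A consistent layer retains only a fraction $O(L^2/N)$ of this energy. The condition $Q<S$ in ii) says that the feature dimension $QM$ is smaller than $N$. It cannot be relaxed, because splitting $f$ into its $S$ polyphase components is an isometry that satisfies the hypothesis.

For white noise, the right-hand side of (2) is of order $\sqrt N$. The collapse nevertheless persists.

**Theorem 2.** *Let $E_0$ be the supremum of $\mathcal E(P)$ over all consistent admissible $P$. Then*
$$\frac1{100\log S}\le E_0\le\min\Big\{\frac12,\frac1{\log S}\Big\}.$$
*For $S=2$, we have $E_0\to1/2$ as $M\to\infty$.*

*Proof.* See Appendix C. ∎

By rescaling, a consistent operator that retains as much energy as sub-sampling needs a Lipschitz constant of order $\sqrt{M\log S}$, and this order suffices.

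### 5.2. Approximate covariance

The benchmark for our main result is
$$\mathcal D_{\rm lp}(E):=\sum_{l=1}^E4\sin^2\frac{\pi\lceil l/2\rceil}{2M}\asymp\frac{E^3}{M^2}.$$

**Theorem 3.** *Let $E$ be an integer with $2\le E\le M-1$, and set $\eta:=E^{3/2}/M$.*

*i) We have*
$$\mathcal D^*(E)\asymp\min\{\eta^2,\eta^3\},\qquad\text{whereas}\qquad\mathcal D(P_E^{\rm lp})\asymp\eta^2.\tag{3}$$

*ii) We have $\mathcal D^*(E)\le\mathcal D(P^{\rm lp}_E)\le\mathcal D_{\rm lp}(E)$ and*
$$\sqrt{\mathcal D^*(E)}\ge\sqrt{\mathcal D_{\rm lp}(E)}-4\sqrt{\log M}.\tag{4}$$
*Hence $\mathcal D^*(E)/\mathcal D_{\rm lp}(E)\to1$ whenever $\eta^2/\log M\to\infty$. In particular, if $M\to\infty$ and $E/M\to\vartheta\in(0,1]$, then*
$$\frac{\mathcal D^*(E)}M\to2\vartheta-\frac4\pi\sin\frac{\pi\vartheta}2 .$$

*Proof.* See Appendix D. ∎

None of the constants depends on $S$. If a fixed fraction of the energy is to be retained, no Lipschitz operator asymptotically beats the ideal low-pass filter, however deep or adaptive it is. Below $E=M^{2/3}$, adaptivity gains a factor of order $\eta$, and no more.

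The threshold has a geometric explanation. An adaptive operator must switch between two alignments of its output that are at distance at least of order $\eta$. Being 1-Lipschitz, it needs a slab of that width in input space to do so. Such a slab has Gaussian measure at least of order $\min\{1,\eta\}$. We do not determine the order of $\mathcal D^*(E)$ in the bounded range $E_0<E<2$.

**Corollary 1.** *Let $\Phi$ be a 1-Lipschitz layer with $\mathcal E(\Phi)\ge4Q$, and set $\eta:=(\mathcal E(\Phi)/Q)^{3/2}/M$. Then $\mathcal D(\Phi)\gtrsim Q\min\{\eta^2,\eta^3\}$. For $\eta\ge1$, this reads*
$$\mathcal D(\Phi)\gtrsim\frac{\mathcal E(\Phi)^3}{(QM)^2}.\tag{5}$$
*Conversely, let $b$ be a power of two with $2\le b\le\min\{M,N/Q\}$. Then $Q$ suitable filters, followed by the modulus and sub-sampling, give a 1-Lipschitz layer with $\mathcal E(\Phi)\asymp Qb$ and $\mathcal D(\Phi)\lesssim\mathcal E(\Phi)^3/(QM)^2$.*

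*Proof.* See Appendix E. ∎

Inequality (5) is a sharp form of the tradeoff between energy and sensitivity. The architecture enters it only through the feature dimension $QM$.

We finally return to cartoon functions. How well $P$ distinguishes positions on the rough grid is measured by
$$\Delta(f):=\min_{r\text{ odd}}\|PT_{rS}f-Pf\|,\qquad\Delta_*(f):=\min_m\Delta(T_mf).$$
By (1), $\Delta_*(f)\le3K\sqrt S$ on $\mathcal C^{N,K}_{\rm CART}$.

**Theorem 4.** *i) Let $P$ be admissible, $f\in\mathcal C^{N,K}_{\rm CART}$, and $\Delta_*:=\Delta_*(f)\ge24K$. Then $e_{S/2}(T_mf)\ge\Delta_*/4$ for at least $(\Delta_*/24K)^2$ values $m\in I_S$.*

*ii) Let $M\ge4$, and let $w\le S$ be a power of two. There is an admissible $P$ with $\Delta_*(f_{\rm step})\ge\sqrt w/2$ such that, for every $m'$, the error $e_{m'}(T_mf_{\rm step})$ is at most $\sqrt w$ and vanishes for all but at most $2w$ values $m\in I_S$.*

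*Proof.* See Appendix F. ∎

Both the size and the number of the errors in i) are thus of optimal order. Rounding a translation to the rough grid and applying (1) gives an error $O(K\sqrt S)$, the square-root behavior found by Wiatowski et al. (2016). Every Lipschitz operator with $\Delta_*\asymp K\sqrt S$ incurs an error of this order on a fixed fraction of all translates, once $S$ is large.

**Remark 1.** Some arithmetic assumption is needed, because we allow arbitrary realignments. For $S=2$ and odd $M$, the operator $(Pf)[n]=2^{-1/2}(f[2n]+f[2n+M])$, a form of coset pooling (Cohen & Welling, 2016), satisfies $PT_1=T_{(M+1)/2}P$. If the realignment is restricted to $j\in\{\lfloor m/S\rfloor,\lceil m/S\rceil\}$, then Theorem 3 holds for all $M$ and all even $S$. Indeed, its lower bounds then involve only $j\in\{0,1\}$ and the odd numbers $\pm1$, and both constructions respect the restriction.

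## A. Appendix: Auxiliary results

We identify $H_N$ with $\mathbb R^{2N}$, so that $W$ has independent Gaussian coordinates of variance $1/2$, and write $\mathbb EF$ for $\mathbb EF(W)$. The law of $W$ is translation-invariant. Let $F$ be real and locally Lipschitz, with $F$ and $\nabla F$ of polynomial growth. The Gaussian Poincaré inequality (Ledoux, 2001), its $L^1$ version (Pisier, 1986), and the logarithmic Sobolev inequality (Gross, 1975) state that
$$\operatorname{Var}F\le\tfrac12\mathbb E|\nabla F|^2,\tag{A.1}$$
$$\mathbb E|F-\mathbb EF|\le\tfrac{\sqrt\pi}2\mathbb E|\nabla F|\le\mathbb E|\nabla F|,\tag{A.2}$$
$$\mathbb E\big[F^2\log(F^2/\mathbb EF^2)\big]\le\mathbb E|\nabla F|^2.\tag{A.3}$$
An $L$-Lipschitz $F$ satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/4}$ (Ledoux, 2001). For $L$-Lipschitz $F_1,\dots,F_n$, Jensen's inequality therefore gives
$$\mathbb E\max_j(F_j-\mathbb EF_j)\le L\sqrt{\log n}.\tag{A.4}$$

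We use two further facts. First, the gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree. Second, a finite sum of 1-Lipschitz maps, at most one of which is non-zero at any point, is 1-Lipschitz. This holds because a segment joining points where different summands are non-zero contains a common zero, by connectedness.

*Proof of (1).* We may assume $1\le m\le N$. Consider the cyclic differences at lag $m$ of a sampled $K$-Lipschitz function. Of these, $N-m$ are at most $Km/N$ and $m$ are at most $K(N-m)/N$, so their squares sum to at most $K^2m$. For $\mathbb 1_{[a,b]}c_2$, there are in addition at most $2m$ pairs with exactly one point in $[a,b]$, each contributing at most $K^2$. Hence $\|f-T_mf\|\le(1+\sqrt3)K\sqrt m$. ∎

For an admissible $P$, we write
$$\sigma:=T_{S/2},\qquad b_j(f):=\|P\sigma f-T_jPf\|,\qquad z_k(f):=\widehat{Pf}[k].$$
Then $b_j$ is 2-Lipschitz, $z_k$ is 1-Lipschitz, and $z_k\circ\sigma^2=\zeta^kz_k$.

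**Lemma A.1.** *There is a 4-Lipschitz $u:H_N\to\mathbb R$ with $u\circ\sigma=-u$ and*
$$2e_{S/2}\ge\max\{\Delta,\Delta\circ\sigma\}-|u|.$$

*Proof.* Let $a_0$ and $a_1$ be the minima of $b_j$ over even and odd $j$, respectively, and set $u:=a_0-a_1$. Since
$$b_j(\sigma f)=\|T_1Pf-T_jP\sigma f\|=b_{1-j}(f),$$
composition with $\sigma$ exchanges $a_0$ and $a_1$. The triangle inequality gives $a_0+a_1\ge\Delta$, and therefore also $a_0+a_1\ge\Delta\circ\sigma$. Finally, $2e_{S/2}=2\min\{a_0,a_1\}=a_0+a_1-|u|$. ∎

**Lemma A.2.** *For $k\not\equiv0$, let $p_k:=\mathbb E|z_k|^2$. Then $p_k\le1$ and $\mathbb E|z_k|^4\le\frac52p_k$.*

*Proof.* Both $z_k$ and $|z_k|z_k$ are multiplied by $\zeta^k\ne1$ under $\sigma^2$, so both have mean zero. Applying (A.1) to the real and imaginary parts of $z_k$ gives $p_k\le1$. The real Jacobian of $z\mapsto|z|z$ has singular values $2|z|$ and $|z|$. The Jacobian of $|z_k|z_k$ thus has squared Hilbert–Schmidt norm at most $5|z_k|^2$, and (A.1) gives the second claim. ∎

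## B. Appendix: Proof of Theorem 1

Let $\Gamma_0$ be the segment $h_t=(1-t)f+tT_1f$, $t\in[0,1]$. The polygon $\Gamma:=\bigcup_mT_m\Gamma_0$ is connected and translation-invariant. Fix a frequency $k$ of order $o\ge2$, set $z_q(h):=\widehat{P_qh}[k]$, and write $\dot z_q$ for the derivative of $t\mapsto z_q(h_t)$. Lipschitz continuity gives, for almost every $t$,
$$\sum_{k}\sum_q|\dot z_q|^2\le L^2\|f-T_1f\|^2.\tag{B.1}$$

**Lemma B.1.** *Let $A\subseteq\{1,\dots,Q\}$ and $Z:=\prod_{q\in A}z_q$. If $Z$ has no zero on $\Gamma$ and $Z^o\circ T_1=Z^o$ on $\Gamma$, then $\min\{S,o\}$ divides $|A|$.*

*Proof.* The ratio $Z(T_1h)/Z(h)$ is continuous on $\Gamma$ and takes values in the $o$-th roots of unity. It therefore equals a constant $\zeta^{kl}$. Applying this $S$ times and using $Z\circ T_S=\zeta^{k|A|}Z$ yields $|A|\equiv lS\pmod o$. Since $S$ and $o$ are powers of two, $\gcd(S,o)=\min\{S,o\}$. ∎

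*Part i).* Consistency makes $z_q^o$, and hence $|z_q|$, translation-invariant. By Lemma B.1 with $A=\{q\}$, the function $z_q$ vanishes somewhere on $\Gamma$, and thus somewhere on $\Gamma_0$. It follows that
$$2|z_q(f)|=|z_q(f)|+|z_q(T_1f)|\le\int_0^1|\dot z_q|\,dt.$$
We square, apply Cauchy–Schwarz, and sum over $q$ and $k\not\equiv0$. With (B.1) this gives (2), and (1) gives the bound for cartoon functions.

For equality, note that the $N$ translates of $f=f_{\rm step}$ have pairwise distances at least $\sqrt2=\|f-T_1f\|$. Take a zero-mean unit vector $y\in H_M$ and set
$$Ph:=\sum_{m\in I_N}\big(2^{-1/2}-\|h-T_mf\|\big)_+\,T_{\lfloor m/S\rfloor}y.$$
At most one summand is non-zero at any $h$. Hence $P$ is admissible and consistent, and $\|(Pf)^\circ\|=2^{-1/2}$.

*Part ii).* Let $o>Q$. By assumption, the multiset $\{z_q(h)^o\}_q$ is translation-invariant. Suppose that a level $\lambda>0$ is attained by none of the $|z_q|$ on $\Gamma_0$. Then it is not attained on $\Gamma$ either, so $A:=\{q:|z_q(h)|>\lambda\}$ does not depend on $h\in\Gamma$. Lemma B.1 applies to $A$, and $|A|\le Q<\min\{S,o\}$ forces $A=\emptyset$.

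Consequently, the ranges of the $|z_q|$ on $\Gamma_0$ cover the interval $(0,\max_q|z_q(f)|)$. This gives $\max_q|z_q(f)|\le\sum_q\int_0^1|\dot z_q|\,dt$, and hence
$$\sum_q|z_q(f)|^2\le Q^2\sum_q\int_0^1|\dot z_q|^2\,dt.$$
Summing over the frequencies of order $o>Q$ and using (B.1) finishes the proof. ∎

## C. Appendix: Proof of Theorem 2

*Upper bound.* Let $P$ be consistent and admissible. The function $\psi(f):=\|(Pf)^\circ\|$ is 1-Lipschitz and translation-invariant. Set $O:=\{\psi>0\}$.

No odd translation fixes a non-constant element of $H_M$. For $f\in O$, the equation $PT_1f=T_jPf$ therefore determines the parity $c(f)\in\{0,1\}$ of $j$. Both level sets of $c$ are closed in $O$, so $c$ is locally constant. Moreover, $c\circ T_S=c$, and $PT_Sf=T_1Pf$ shows that the word $(c(T_mf))_{m\in I_S}$ has odd weight. Such a word is not $S/2$-periodic, so its $S$ cyclic shifts are distinct.

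Choose one word from each cyclic class, and let $O_0$ be the set of $f\in O$ whose word was chosen. The open sets $O_m:=T_mO_0$, $m\in I_S$, partition $O$ and have equal probability, which is at most $1/S$. Every segment leaving $O_m$ meets $\{\psi=0\}$. Hence $\psi_m:=\psi\mathbb 1_{O_m}$ is 1-Lipschitz, and its gradient vanishes almost everywhere outside $O_m$.

The function $\sum_m(-1)^m\psi_m$ has mean zero and modulus $\psi$, so (A.1) gives $\mathcal E(P)\le1/2$. By Jensen's inequality on $O_0$, the left-hand side of (A.3) for $F=\psi_0$ is at least $(\log S)\,\mathbb E\psi_0^2$. The right-hand side is at most $1/S$. Thus $\mathcal E(P)=S\,\mathbb E\psi_0^2\le1/\log S$.

*Lower bound.* For $r\in I_S$, let $y_r[n]:=f[Sn+r]$ and $Z_r:=\sqrt2\operatorname{Re}\hat y_r[0]$. Define
$$\gamma_r:=\tfrac12\big(Z_r-\max_{s\ne r}Z_s\big)_+,\qquad Pf:=\sum_{r\in I_S}\Pi_{\gamma_r}(y_r^\circ).$$
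At most one summand is non-zero. The translation $T_1$ permutes the $y_r$ up to translation, and $T_S$ translates each of them by one. Hence $P$ is consistent and $PT_S=T_1P$.

For unit vectors $v,v'$ and $a,a'\ge0$, we have $\|av-a'v'\|^2=(a-a')^2+aa'\|v-v'\|^2$. This identity yields
$$\|\Pi_t(y)-\Pi_{t'}(y')\|^2\le|t-t'|^2+\|y-y'\|^2.$$
Now $\gamma_r$ is a 1-Lipschitz function of the coordinates $(\hat y_s[0])_s$, which are orthogonal to those of $y_r^\circ$. Each summand is therefore 1-Lipschitz, and so is $P$.

For $f=W$, the $Z_r$ are independent standard Gaussians, independent of the $y_r^\circ$. With $g$ the gap between the two largest $Z_r$, we get
$$\mathcal E(P)=\mathbb E\min\{g^2/4,\|y_0^\circ\|^2\},$$
where $\|y_0^\circ\|^2$ is a sum of $M-1$ independent unit exponentials. For $S=2$, this tends to $\mathbb Eg^2/4=1/2$ as $M\to\infty$.

For general $S$, shifting the largest coordinate by $t$ and using Jensen's inequality and (A.4) gives
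$$\mathbb P(g>t)=\mathbb E\,e^{-t\max_rZ_r-t^2/2}\ge e^{-t\sqrt{2\log S}-t^2/2}.$$
Take $t=(2\log S)^{-1/2}\le1$ and use $\mathbb P(\|y_0^\circ\|\ge1)\ge e^{-1}$. Then $\mathcal E(P)\ge e^{-5/2}t^2/4\ge1/(100\log S)$. ∎

## D. Appendix: Proof of Theorem 3

### D.1. The exact constant

Clearly $\mathcal E(P_E^{\rm lp})=E$. Realigning by the integer nearest to $m/S$ leaves an error of at most $2\sin(\pi|k|/2M)\,|\hat f[k]|$ at each retained frequency $k$. Hence $\mathcal D(P_E^{\rm lp})\le\mathcal D_{\rm lp}(E)$.

Now let $P$ be admissible with $\mathcal E(P)\ge E$. The operator $VF:=F\circ\sigma$ is unitary on the square-integrable functions of $W$. With $\omega_k:=e^{-\pi ik/M}$ we have $V^2z_k=\omega_k^2z_k$. So $z_k$ is the sum of the orthogonal functions $\frac12(z_k\pm\overline{\omega_k}Vz_k)$, on which $V$ acts as $\pm\omega_k$. For every fixed $j$, this gives
$$\mathbb Eb_j^2\ge\sum_{k\not\equiv0}p_k\min_\pm|\pm\omega_k-\zeta^{jk}|^2=\sum_{k\not\equiv0}p_k\,4\sin^2\frac{\pi\langle(2j-1)k\rangle}{2M}.$$
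Multiplication by $2j-1$ permutes the non-zero residues modulo $M$. Since $0\le p_k\le1$ by Lemma A.2 and $\sum_{k\not\equiv0}p_k\ge E$, the right-hand side is at least the sum of the $E$ smallest weights, which is $\mathcal D_{\rm lp}(E)$.

By (A.1), $\mathbb Eb_j\ge\sqrt{\mathcal D_{\rm lp}(E)}-\sqrt2$. Applying (A.4) to the functions $-b_j$ gives
$$\sqrt{\mathcal D(P)}\ge\mathbb E\min_{j\in I_M}b_j\ge\sqrt{\mathcal D_{\rm lp}(E)}-\sqrt2-2\sqrt{\log M},$$
which implies (4). Finally, $\mathcal D_{\rm lp}(E)/M$ is a Riemann sum for $\int_{-\vartheta/2}^{\vartheta/2}(2-2\cos\pi x)\,dx$. This proves ii).

### D.2. The lower bound at all energies

When $\eta$ is small, the additive loss in (4) is too large. We instead estimate the measure of the slab in which the alignment switches.

**Proposition D.1.** *Let $P$ be admissible and $\beta>0$. Let $\psi_0\ge0$ be 1-Lipschitz, with $\psi_0\circ\sigma^2=\psi_0$, $\Delta\ge\beta\psi_0$, and $\mathbb E\psi_0^2\ge Y\ge2$. Then*
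$$D:=\mathbb Ee_{S/2}^2\gtrsim\min\{\beta^2Y,(\beta^2Y)^{3/2}\}.$$

*Proof.* The function $\psi:=\max\{\psi_0,\psi_0\circ\sigma\}$ is 1-Lipschitz and $\sigma$-invariant. By (A.1), its mean $\mu$ satisfies $\mu^2\ge Y-\frac12\ge\frac34Y$. In particular, $\mu\ge6/5$. With $u$ from Lemma A.1, set
$$\varphi:=(\psi-\mu/10)_+,\qquad A:=\{2|u|<\beta\varphi\},$$
and let $G$ be $2u/\beta$ clipped to $[-\varphi,\varphi]$.

Since $G\circ\sigma=-G$, we have $\mathbb EG=0$. On the open set $A$, $G=2u/\beta$, so $|\nabla G|\le8/\beta$ almost everywhere. Outside $A$, $G=\pm\varphi$, so $|\nabla G|\le1$ almost everywhere. Inequality (A.2) now yields
$$\tfrac9{10}\mu\le\mathbb E\varphi\le\mathbb E|G|+\mathbb E[\varphi\mathbb 1_A]\le1+\tfrac8\beta\,\mathbb P(A)+\mathbb E[\varphi\mathbb 1_A].\tag{D.1}$$

On $A$ we have $\psi>\mu/10$ and, by Lemma A.1, $e_{S/2}\ge\beta\psi/4$. Therefore
$$\mathbb P(A)\le\frac{1600D}{(\beta\mu)^2},\qquad\mathbb E[\varphi\mathbb 1_A]\le\frac{10}\mu\,\mathbb E[\psi^2\mathbb 1_A]\le\frac{160D}{\beta^2\mu}.$$
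Inserting these bounds into (D.1) and dividing by $\mu\ge6/5$, we obtain
$$\frac1{15}\le\frac{12800D}{(\beta\mu)^3}+\frac{160D}{(\beta\mu)^2}.$$
The claim follows from $\mu^2\ge\frac34Y$. ∎

We apply this to an admissible $P$ with $\mathcal E(P)\ge E\ge2$. Here $E$ need not be an integer. Let $B:=\lfloor E/10\rfloor$, and let $\psi_0$ be the distance from $(z_k)_{k\not\equiv0}$ to the set of vectors with at most $B$ non-zero entries. This function is 1-Lipschitz and $\sigma^2$-invariant.

By Cauchy–Schwarz and Lemma A.2, the sum of the $B$ largest $|z_k|^2$ has expectation at most
$$\Big(B\sum_{k\not\equiv0}\mathbb E|z_k|^4\Big)^{1/2}\le\Big(\tfrac52B\,\mathcal E(P)\Big)^{1/2}\le\tfrac12\mathcal E(P).$$
Hence $\mathbb E\psi_0^2\ge E/2$. If $E<10$, then $B=0$ and $\mathbb E\psi_0^2\ge E$. In both cases we may take $Y=\max\{2,E/2\}$.

For odd $r$, at most $B$ non-zero frequencies satisfy $|\langle rk\rangle|\le E/20$. All other non-zero frequencies satisfy
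$$|1-\zeta^{rk}|\ge\frac{4|\langle rk\rangle|}M\ge\frac E{5M}=:\beta.$$
Thus $\Delta\ge\beta\psi_0$. Since $\beta^2Y\ge\eta^2/50$, Proposition D.1 gives
$$\mathbb Ee_{S/2}^2\gtrsim\min\{\eta^2,\eta^3\}.\tag{D.2}$$

For $P=P_E^{\rm lp}$ we have $z_k\circ\sigma=\omega_kz_k$ for $-M/2<k\le M/2$. As $|\omega_k-\zeta^{jk}|\ge\frac12|1-\zeta^{(2j-1)k}|$, it follows that $e_{S/2}\ge\Delta/2\ge\beta\psi_0/2$. Hence $\mathcal D(P_E^{\rm lp})\gtrsim\eta^2$.

### D.3. An optimal adaptive operator

It remains to show $\mathcal D^*(E)\lesssim\eta^3$. If $8E\ge M$, then $\eta\ge1/8$ and $P_E^{\rm lp}$ suffices. Assume therefore that $b:=4E<M/2$. We align the input by the phase of one Fourier coefficient, a standard device (see, e.g., Budanur et al., 2015), and switch the alignment off near its branch cut.

Let $\xi(f):=\hat f[M]$, so that $\xi(T_mf)=e^{-2\pi im/S}\xi(f)$. Write $\xi=|\xi|e^{-2\pi i\theta}$ with $\theta\in(-\frac12,\frac12]$, and set
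$$R:=\sqrt{2b},\qquad\delta:=\frac{2\pi bR}M\asymp\eta,\qquad s(\xi):=\theta\,\min\Big\{1,\frac{\operatorname{dist}(\xi,(-\infty,0])}\delta\Big\}.$$
The function $s$ is continuous and vanishes on $(-\infty,0]$. Off this ray it is locally Lipschitz, with gradient at most $\frac1{2\delta}+\frac1{2\pi\delta}$. So $s$ is $1/\delta$-Lipschitz.

With $x:=(\hat f[k])_{0<|k|\le b}$, define
$$\widehat{Pf}[k]:=\tfrac12e^{2\pi iks(\xi)/M}\,\Pi_R(x)_k,\qquad0<|k|\le b,$$
and set all other DFT coefficients to zero. Then $PT_S=T_1P$, and $P$ has Lipschitz constant at most $\frac12\big(1+\frac{2\pi bR}{M\delta}\big)=1$. Moreover,
$$\mathcal E(P)=\tfrac14\mathbb E\min\{\|x\|^2,2b\}\ge\tfrac14\sum_k\mathbb E\min\{|x_k|^2,1\}=\tfrac b2(1-e^{-1})\ge E.$$

Define $P_0$ on $\{\xi\ne0\}$ in the same way, with $\theta$ in place of $s$. We have $\theta(T_mf)=\theta(f)+m/S-j$ for an integer $j$, and then $P_0T_mf=T_jP_0f$.

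Since $|s-\theta|\le\frac12$, we have $\|Pf-P_0f\|\le\delta/4$. The two operators differ only if $|\operatorname{Im}\xi|<\delta$, which has probability at most $2\delta/\sqrt\pi$. For every $m$, therefore,
$$\mathbb Ee_m^2\le4\,\mathbb E\|PW-P_0W\|^2\le\delta^3\asymp\eta^3 .$$
This establishes (3). ∎

## E. Appendix: Proof of Corollary 1

Let $g(x):=\min\{x^3/M^2,x^{9/2}/M^3\}$ and $x_0:=\mathcal E(\Phi)/(2Q)\ge2$. The feature maps with $\mathcal E(P_q)\ge x_0$ have total energy at least $Qx_0$. We apply (D.2) to each of them. Since $g(x)/x$ is increasing, we get $\mathcal D(\Phi)\gtrsim Qg(x_0)$, which is the lower bound.

For the converse, take disjoint bands $J_1,\dots,J_Q\subseteq I_N$ of $b$ consecutive frequencies. Let the $q$-th filter have gain $\sqrt S$ on $J_q$ and zero elsewhere. The feature maps are $P_qf=|x_q|$, where
$$x_q[n]=M^{-1/2}\sum_{k\in J_q}\hat f[k]e^{2\pi ikn/M}.$$
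As $b\le M$, Parseval's identity shows that the layer is 1-Lipschitz.

It suffices to consider $|m|\le S/2$. For $k\in J_q$, the factor $e^{-2\pi ikm/N}$ differs by at most $\pi b/(2M)$ from its value at the center of the band, and the modulus removes that common phase. Hence $\mathcal D(\Phi)\le\pi^2Qb^3/(4M^2)$.

For $f=W$, the $b$ samples of $x_q$ on any coset of $(M/b)\mathbb Z$ are independent complex Gaussians of variance $b/M$. The average of their moduli has second moment $\frac bM\big(\frac\pi4+\frac{1-\pi/4}b\big)$. By convexity, the second moment of the overall mean of $|x_q|$ is no larger. It follows that $(1-\frac\pi4)(b-1)\le\mathcal E(P_q)\le b$. ∎

## F. Appendix: Proof of Theorem 4

*Part i).* Let $v[m]:=u(T_mf)$, with $u$ from Lemma A.1. Since $v[m+S/2]=-v[m]$, there is an $m_0$ with $v[m_0]\le0\le v[m_0+1]$. By (1),
$$|v[m]-v[m']|\le12K|m-m'|^{1/2}.$$
Set $l:=\lfloor(\Delta_*/24K)^2\rfloor$, so that $1\le l\le S/64$. Each $m\in\{m_0-l+1,\dots,m_0+l\}$ is within distance $l$ of both $m_0$ and $m_0+1$. For these $m$ we get $|v[m]|\le12K\sqrt l\le\Delta_*/2$, and Lemma A.1 gives $e_{S/2}(T_mf)\ge\Delta_*/4$. The claim follows because this error is $S$-periodic in $m$ and $2l\ge(\Delta_*/24K)^2$.

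*Part ii).* Let $f=f_{\rm step}$. Define the staircase $\phi(jS+r):=jS+\frac Sw\min\{r,w\}$ for $j\in\mathbb Z$, $r\in I_S$, and set
$$P_0(T_mf):=\sqrt{w/S}\;P^{\rm av}T_{\phi(m)}f.$$
For $|m-m'|\le N/2$,
$$\|P_0T_mf-P_0T_{m'}f\|^2\le\tfrac{2w}S|\phi(m)-\phi(m')|\le2|m-m'|=\|T_mf-T_{m'}f\|^2.$$
A 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space (Kirszbraun, 1934). Extend $P_0$ in this way. Then $P:=\frac1M\sum_{j\in I_M}T_{-j}P_0T_{jS}$ is admissible and agrees with $P_0$ on the translates of $f$.

Every difference $\phi(m+m')-\phi(m)$ lies within $S/2$ of $S\mathbb Z$, so all errors are at most $\sqrt w$. The error vanishes if both values lie in $S\mathbb Z$, which fails for at most $2w$ residues $m$.

Finally, $PT_mf$ takes both values $0$ and $\sqrt w$, and at most two of its entries take any other value. For odd $r$, the indices $0,r,2r,\dots$ run through all entries in a single cycle. Of the two arcs joining an entry $0$ to an entry $\sqrt w$, one contains at most one exceptional entry. That arc contains a jump of at least $\sqrt w/2$, whence $\Delta_*(f)\ge\sqrt w/2$. ∎

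## G. Appendix: The higher-dimensional case

Consider signals on $\mathbb Z_N^\nu$ and feature maps on $\mathbb Z_M^\nu$, with $PT_{Sj}=T_jP$ for all $j\in\mathbb Z^\nu$. Definitions 1–4 carry over, with consistency meaning $e_m\equiv0$ for all $m\in\mathbb Z^\nu$. Let $\varepsilon_1,\dots,\varepsilon_\nu$ be the unit vectors. Constants may now depend on $\nu$.

**Proposition G.1.** *i) An $L$-Lipschitz layer of consistent maps satisfies*
$$|||\Phi(f)^\circ|||^2\le\frac{L^2}4\sum_{i=1}^\nu\|f-T_{\varepsilon_i}f\|^2.$$

*ii) For integers $2^{\nu+2}\le E\le M^\nu-1$, we have $\mathcal D^*(E)\asymp\min\{\eta^2,\eta^3\}$, where $\eta:=E^{1/2+1/\nu}/M$.*

For $M\times M$ feature maps, the threshold thus lies at $E\asymp M$.

*Proof.* i) Each non-zero frequency $k$ has a coordinate $k_i$ of the same order as $k$ in $\mathbb Z_M^\nu$. Apply the argument of Appendix B to $k$, with $T_{\varepsilon_i}$ in place of $T_1$, and sum.

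ii) We first prove the lower bound. Lemma A.2 remains valid, and with it the estimate $\mathbb E\psi_0^2\ge E/2$ from Section D.2. For $\kappa\in\{0,1\}^\nu\setminus\{0\}$, choose $i$ with $\kappa_i=1$, set $\sigma:=T_{S\varepsilon_i/2}$, and call $r$ odd if $\kappa\cdot r$ is odd. As $b_j\circ\sigma=b_{\varepsilon_i-j}$, Lemma A.1 and Proposition D.1 hold for this notion of parity.

Let $t:=\frac13(E/10)^{1/\nu}$ and
$$\psi_\kappa^2:=\min_{\kappa\cdot r\text{ odd}}\ \sum_{k:\,|\langle k\cdot r\rangle|>t}|z_k|^2.$$
The function $\psi_\kappa\ge0$ is 1-Lipschitz and $\sigma^2$-invariant, and $\Delta\ge(4t/M)\psi_\kappa$.

At a given input, choose one minimizer $r$ for each $\kappa$. No non-zero $\kappa$ annihilates all of them modulo $2$. Hence $\nu$ of them form a matrix of odd determinant, which is invertible modulo $M$. So at most $(2\lfloor t\rfloor+1)^\nu-1\le E/10$ non-zero frequencies are missing from all the sums, and $\sum_{\kappa\ne0}\psi_\kappa^2\ge\psi_0^2$. Some $\kappa$ therefore has $\mathbb E\psi_\kappa^2\ge2^{-\nu-1}E\ge2$. Proposition D.1 with $\beta=4t/M$ gives the lower bound.

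For the upper bound, keeping the $E$ shortest non-zero frequencies gives $\mathcal D\lesssim\eta^2$. This suffices if $8E\ge M^\nu$, since then $\eta\gtrsim1$. Otherwise, use the operator of Section D.3 on the $8E$ shortest non-zero frequencies. Let $b\lesssim E^{1/\nu}$ be their largest Euclidean length, and take $R^2=8E$ and $\delta=2\pi bR/M\asymp\eta$. The phase factor becomes $e^{2\pi ik\cdot s/M}$, with $s_i:=s(\hat f[M\varepsilon_i])$.

The Lipschitz and energy estimates are unchanged. The operator differs from its exactly aligned version by at most $\sqrt\nu\,\delta/4$, and only on an event of probability at most $2\nu\delta/\sqrt\pi$. Hence $\mathcal D\lesssim\eta^3$. ∎
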